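# Attitude Tracking of Flexible Spacecraft Whose Inertia and Disturbances Oscillate at Unknown Frequencies: A Smooth Control Law and a Solvability Criterion for Maneuver Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study attitude tracking of a flexible spacecraft whose inertia matrix and disturbance coefficients are sums of sinusoids with unknown amplitudes, phases and frequencies. The flexible modes are damped and known, and a bound on the number of sinusoids is given. Along a moving reference, the sinusoids multiply a time-varying regressor, and the linear parameterization behind existing adaptive internal models is lost. We construct one smooth, finite-dimensional, time-invariant control law that achieves global exact tracking, with bounded states, for every non-intermittent reference. This class contains all almost periodic references and does not require persistent excitation. The law tolerates integrable perturbations of the torque and of its own dynamics. We then let the references be all schedules of a finite, strongly connected graph of unit-duration maneuvers. A law with the above properties exists for every number of sinusoids if and only if no cycle of the graph hides a parameter oscillation that another walk reveals. In particular, no such law, even a merely locally Lipschitz one, can serve all sequences of holds and slews when only the frequency and phase of one inertia oscillation are unknown.

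**Index Terms.** Flexible spacecraft, adaptive control, time-varying parameters, internal model, unknown frequencies.

## I. Introduction

A spacecraft must follow its commanded attitude although its mass properties and the torques acting on it are poorly known. Adaptive control handles constant unknown parameters along arbitrary references. Adaptive internal models handle additive sinusoids of unknown frequency [1], [2]. Neither needs persistent excitation (PE) to remove the tracking error.

For rigid spacecraft, inertia adaptation was combined with an internal model in [3] for known frequencies and in [4] for unknown ones. Flexible spacecraft with known inertia and frequencies were treated in [5]. Bao, Lu, Deng and Chen [6], whose paper is our starting point, allow a constant unknown inertia together with unknown frequencies in rest-to-rest maneuvers. Their simulation shows that the inertia is not identified at rest, which is harmless when it is constant. Recently, additive sinusoids have been rejected for a broad class of known nonautonomous plants [7].

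In all these works the sinusoids are additive. This assumption is restrictive once the reference moves. Environmental torques depend on the attitude, and moving parts make the inertia oscillate, so the unknown sinusoids multiply functions of the motion. Periodic parameters can be compensated when the period is known [8], and general time-varying parameters can be handled in regulation problems [9]. For tracking, [10] obtains semiglobal convergence under general bounded variations, using known bounds and a discontinuous update law. On the negative side, smooth finite-dimensional regulators can fail under unstructured plant perturbations [11], and linear ones can fail for uncertain time-varying plants [12]. To our knowledge, it has not been determined whether a smooth law can achieve exact tracking when the parameters themselves oscillate at unknown frequencies.

We answer this question for the model of [6] with an oscillating inertia and state-dependent disturbances. The modal data and a bound on the number of sinusoids are known. Control laws must be finite-dimensional and time-invariant, keep all states bounded, and tolerate integrable perturbations.

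1. One smooth law tracks every *non-intermittent* reference from every initial state (Theorem 3.1). It needs no PE and no bounds on the inertia, amplitudes or frequencies.
2. For all schedules of a finite, strongly connected maneuver graph, the problem is solvable for every number of sinusoids if and only if the graph has no *blind cycle* (Theorems 3.2 and 3.3). For polynomial regressors this is a finite rank test.
3. If every parameter oscillation is persistently visible, the same law recovers the oscillating inertia (Theorem 3.4).

With known frequencies, every reference can be tracked (Remark 3.1). Thus the loss of inertia information observed in [6] becomes an obstruction to tracking itself when the inertia oscillates at an unknown frequency.

The design uses several established ideas. The regressor is evaluated along the reference [13], the frequency update is of adaptive notch type [14], [15], and an error-driven index searches a list of settings [16], [17]. The main new step is a locking estimate that holds under an arbitrary non-intermittent regressor. The impossibility proof is independent of this design.

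Section II formulates the problem. Section III contains the design, the solvability criterion and the convergence analysis. Section IV gives an example, and Section V concludes.

**Notation.** $|\cdot|$ is the Euclidean norm, $\mathrm i$ is the imaginary unit, and $x^*$ is the conjugate transpose. For $x,y\in\mathbb R^3$, $x^\times y=x\times y$. The standard unit vectors are $\mathbf e_l$. The spaces $L_1$ and $L_2$ refer to $[0,\infty)$, and differential relations hold almost everywhere. A *multi-tone* is a finite sum $\sum_j a_je^{\mathrm i\sigma_jt}$ with real $\sigma_j$. A real multi-tone *has $N$ tones* if it has at most $N$ distinct positive frequencies; a constant term is always allowed.

## II. Problem Formulation and Preliminaries

The unit quaternion $q=\mathrm{col}(q_v,q_4)$, the angular velocity $\omega$ and the modal coordinates $\eta$ satisfy

$$
\dot q=\frac12\begin{bmatrix}q_4I+q_v^\times\\-q_v^T\end{bmatrix}\omega, \tag{1}
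$$

$$
\begin{aligned}
J(t)\dot\omega+\omega^\times J(t)\omega+\delta\ddot\eta&=u+G(q,\omega)b(t),\\
\ddot\eta+C\dot\eta+K\eta&=-\delta^T\dot\omega .
\end{aligned} \tag{2}
$$

The constant matrices $\delta$, $C=C^T\succ0$ and $K=K^T\succ0$ are known. The matrix $G$ is known, smooth, even in $q$ and affine in $\omega$.

Let $\theta(t)\in\mathbb R^p$ collect $b(t)$ and the six entries of the symmetric matrix $J(t)$. We call $\theta$ *admissible* if it is a real multi-tone and $J_m(t)=J(t)-\delta\delta^T$ is uniformly positive definite.

The model of [6] is the case of constant $J$ and $G=I$. Other choices of $G$ describe sinusoidal torques in the inertial frame, the gravity-gradient torque on a circular orbit, and the term $-\dot J\omega$ that accompanies a changing inertia.

A *reference* is a solution $(q_d,\omega_d)$ of (1) with $\omega_d$ bounded and $\dot\omega_d$ bounded and Lipschitz. Define $Y$ and the regressor $\Phi$ by

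$$
Y(q,\omega,\dot\omega)\theta=J\dot\omega+\omega^\times J\omega-G(q,\omega)b,\qquad \Phi(t)=Y(q_d,\omega_d,\dot\omega_d).
$$

Then $\Phi$ is bounded and Lipschitz. The errors $q_e=q_d^{-1}q=\mathrm{col}(q_{ev},q_{e4})$ and $\omega_e=\omega-\omega_d$ obey

$$
\dot q_{e4}=-\tfrac12q_{ev}^T\omega_e,\qquad
\dot q_{ev}=\tfrac12\big(q_{e4}\omega_e+q_{ev}^\times(\omega+\omega_d)\big). \tag{3}
$$

With $z=\mathrm{col}(\eta,\dot\eta+\delta^T\omega)$, system (2) becomes

$$
\begin{aligned}
\dot z&=Az+B\omega,\\
J_m\dot\omega_e&=u-Hz-D\omega+\delta\delta^T\dot\omega_d-Y(q,\omega,\dot\omega_d)\theta,
\end{aligned} \tag{4}
$$

where

$$
A=\begin{bmatrix}0&I\\-K&-C\end{bmatrix},\quad B=\begin{bmatrix}-\delta^T\\C\delta^T\end{bmatrix},\quad H=-\delta\,[K\ \ C],\quad D=\delta C\delta^T .
$$

The matrix $A$ is Hurwitz. Let $\eta_d$ be the first block of any solution of $\dot z_d=Az_d+B\omega_d$. It is the deflection forced by the reference, and it tends to zero if $\omega_d=0$.

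**Problem 2.1.** Given $N$ and a set $\mathcal R$ of references, find locally Lipschitz maps $\kappa_u,\kappa_c$, with a finite-dimensional state $\chi$, such that the following holds. For every admissible $\theta$ with $N$ tones, every reference in $\mathcal R$, every initial state and every $f=\mathrm{col}(f_u,f_c)\in L_1$, the solution of (1), (2) and

$$
\begin{aligned}
u&=\kappa_u(\chi,q,\omega,q_d,\omega_d,\dot\omega_d)+f_u,\\
\dot\chi&=\kappa_c(\chi,q,\omega,q_d,\omega_d,\dot\omega_d)+f_c
\end{aligned} \tag{5}
$$

is bounded on $[0,\infty)$ and satisfies $(q_{ev},\omega_e,\eta-\eta_d)\to0$.

**Remark 2.1.** The perturbation $f$ represents actuation and computation errors of finite total size. A quadratic Lyapunov function with nonpositive derivative gives this tolerance automatically. The requirement excludes laws that compute a frequency exactly once and rely on that value forever.

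**Definition 2.1.** A signal $y$ is *persistent* if $\liminf_{t\to\infty}\int_t^{t+T}|y|^2>0$ for some $T>0$. A reference is *non-intermittent* if, for every real multi-tone $\vartheta$, the signal $\Phi\vartheta$ is either in $L_2$ or persistent.

Taking real and imaginary parts gives the same alternative for complex $\vartheta$. A similar condition for constant vectors is studied in [18].

Definition 2.1 allows parameters that are never excited. For example, if $\Phi$ is almost periodic, then so is $\Phi\vartheta$, which is therefore zero or persistent. Hence all constant, periodic and almost periodic references are non-intermittent.

Missions are often assembled from a library of maneuvers. We use a simple form of the maneuver automata of [19].

**Definition 2.2.** A *maneuver graph* is a finite, strongly connected directed graph, with loops and multiple edges allowed. Each node carries a value of $(q_d,\omega_d,\dot\omega_d)$. Each edge $\mathsf e$ carries a reference on $[0,1]$ that joins the values at its end nodes, with regressor $\Phi_{\mathsf e}$. A *schedule* is the reference obtained from an infinite walk.

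A walk started at time zero *hides* $\vartheta$ if $\Phi\vartheta\equiv0$ along it, and otherwise *reveals* $\vartheta$. A closed walk of length $T\ge1$ at a node $v$ is a *blind cycle* if it hides a real $T$-periodic multi-tone that some other walk from $v$ reveals.

## III. Main Results

### A. Internal Model Design

Let $M=2N+1$. The internal model consists of oscillators $w_j\in\mathbb C^p$ with frequencies $\hat\sigma_j\in\mathbb R$, $j=1,\dots,M$. With real diagonal matrices $\Pi_j$ specified below, put

$$
s=\omega_e+q_{ev},\qquad \hat\theta=\sum_{j=1}^M\Pi_jw_j,\qquad \hat y=\Phi\hat\theta,\qquad \varepsilon=s+\mathrm i\,\mathrm{Im}\,\hat y .
$$

The oscillators are not tied in conjugate pairs. Instead, the imaginary part of $\varepsilon$ drives $\hat y$ toward real values. The control law is

$$
\begin{aligned}
u&=\mathrm{Re}\,\hat y-(k+|s|^2)s+H\hat z+D\omega-\delta\delta^T\dot\omega_d,\\
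\dot{\hat z}&=A\hat z+B\omega,\\
\dot w_j&=\mathrm i\hat\sigma_jw_j-\Pi_j\Phi^T\varepsilon-\beta|w|^2w_j,\\
\dot{\hat\sigma}_j&=-\gamma\,\mathrm{Im}(w_j^*\Pi_j\Phi^T\varepsilon)-\beta|\hat\sigma-\nu|^2(\hat\sigma_j-\nu_j),\\
\dot\tau&=\rho+(1-\rho)\big(|\varepsilon|^2+\psi(|w|^2+|\hat\sigma|^2-\tau)\big).
\end{aligned} \tag{6}
$$

Here $\psi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The coefficients $k,\gamma,\nu,\Pi_j,\beta,\rho$ are the following functions of the index $\tau$.

A *setting* is a tuple $(k,\gamma,\nu,\Pi_1,\dots,\Pi_M)$ in which $k$ and $1/\gamma$ are positive integers, $\nu\in\mathbb Q^M$, and each $\Pi_j$ is diagonal with entries in $\{0,1\}$. Fix a sequence $\Sigma_0,\Sigma_1,\dots$ in which every setting occurs infinitely often. Let $\tau_1=0$ and $\tau_{n+1}=\tau_n+n+9$. For $\tau=\tau_n+l\in[\tau_n,\tau_{n+1}]$, define

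$$
\begin{aligned}
(k,\gamma,\nu,\Pi_1,\dots,\Pi_M)&=(1-\psi(l))\Sigma_{n-1}+\psi(l)\Sigma_n,\\
\beta&=n\,\psi(l)\psi(6-l),\\
\rho&=\psi(l)\psi(9-l).
\end{aligned} \tag{7}
$$

For $\tau\le0$, use $\Sigma_0$ and $\beta=\rho=0$. The law (6), (7) is smooth and time-invariant, and depends only on $N,G,\delta,C,K$.

Stage $n$ begins with a reset of bounded duration, during which $\beta>0$ pulls $\hat\sigma$ toward $\nu$. The setting $\Sigma_n$ is then tested against an error budget of $n$.

### B. Tracking of Non-Intermittent References

Fix $\theta$, a reference, an initial state and $f\in L_1$. The difference $\hat z-z$ solves a stable linear equation with an integrable input. Hence

$$
g=|f|+|H(\hat z-z)|\in L_1 .
$$

Unless stated otherwise, $c$ denotes positive constants that depend only on the plant and the reference.

#### 1) Energy Estimates

By (4) and (6),

$$
J_m\dot s=\mathrm{Re}\,\hat y-\Phi\theta-(k+|s|^2)s+\Delta+f_0,\qquad |f_0|\le g, \tag{8}
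$$

where $\Delta=J_m\dot q_{ev}+(\Phi-Y(q,\omega,\dot\omega_d))\theta$. Since $\min_\pm|q\pm q_d|\le\sqrt2|q_{ev}|$, equation (3) and the assumptions on $G$ give

$$
|\Delta|\le c(1+|s|)(|s|+|q_{ev}|).
$$

By Young's inequality, there is a constant $c_0$, independent of the setting, such that

$$
\tfrac{d}{dt}\tfrac12s^TJ_ms\le s^T(\mathrm{Re}\,\hat y-\Phi\theta)-(k-c_0)|s|^2-\tfrac12|s|^4+\tfrac14|q_{ev}|^2+|s|g. \tag{9}
$$

Also,

$$
\tfrac{d}{dt}\,2(1-q_{e4})=q_{ev}^T(s-q_{ev})\le-\tfrac34|q_{ev}|^2+|s|^2. \tag{10}
$$

**Lemma 3.1.** The solution exists on $[0,\infty)$, and $U=(1+s^TJ_ms+|w|^2)^{1/2}$ satisfies

$$
\dot U\le c(1+g),\qquad\text{and}\qquad \dot U\le c(1+g)-c^{-1}U^3\ \text{ when }\beta\ge1. \tag{11}
$$

*Proof.* For all values of the coefficients in (7),

$$
\tfrac{d}{dt}\tfrac12|w|^2\le-s^T\mathrm{Re}\,\hat y-|\mathrm{Im}\,\hat y|^2-\beta|w|^4+|w|g .
$$

Adding (9) gives $U\dot U\le c-\frac14|s|^4-\beta|w|^4+cUg$, which implies (11).

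On bounded time intervals, $s$ and $w$ are therefore bounded, and so are $z,\hat z,\tau$ and $\nu$. Finally,

$$
\tfrac{d}{dt}|\hat\sigma|\le c|w||\varepsilon|+g\qquad\text{when }|\hat\sigma|>|\nu|, \tag{12}
$$

so $\hat\sigma$ cannot escape in finite time. □

#### 2) A Minimal Representation

Assume from now on in this subsection that the reference is non-intermittent.

**Lemma 3.2.** Let $\Psi=[\Phi\vartheta_1\ \cdots\ \Phi\vartheta_l]$, where the $\vartheta_j$ are complex multi-tones. Suppose that $\Psi x\notin L_2$ for every constant $x\ne0$. Then there are $T,\mu>0$ such that $\int_t^{t+T}\Psi^*\Psi\succeq\mu I$ for all large $t$.

*Proof.* For each unit vector $x$, the signal $\Psi x$ is persistent. Since $\Psi$ is bounded, one window length, one starting time and one positive lower bound serve a neighborhood of $x$. Finitely many such neighborhoods cover the unit sphere. □

Let $\sigma_1,\dots,\sigma_M$ be distinct real numbers that include all exponents of $\theta$. Among the functions $\Phi\mathbf e_le^{\mathrm i\sigma_jt}$, choose a smallest subset whose complex span contains $\Phi\theta$ modulo $L_2$. Let $\Pi_j$ select the indices $l$ used with $\sigma_j$. Then

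$$
\Phi\theta=\sum_j\Psi_ja_j+r,\qquad \Psi_j=e^{\mathrm i\sigma_jt}\Phi\Pi_j,\qquad a_j=\Pi_ja_j,\qquad r\in L_2. \tag{13}
$$

Call $j$ *active* if $\Pi_j\ne0$. By minimality, $a_j\ne0$ for active $j$, and the chosen functions are linearly independent modulo $L_2$.

Define $\Psi x=\sum_j\Psi_jx_j$ on the space of vectors with $x_j=\Pi_jx_j$. Lemma 3.2 applies to $\Psi$. Hence, on this space and for large $t$, the bounded matrix

$$
P(t)=\int_t^\infty e^{t-t'}\Psi^*(t')\Psi(t')\,dt'
$$

satisfies

$$
P\succeq\mu_0I\ \text{ for some }\mu_0>0,\qquad \dot P=P-\Psi^*\Psi. \tag{14}
$$

#### 3) Frequency Locking

**Lemma 3.3.** Fix $k\ge c_0+2$, the matrices $\Pi_j$ of (13), and $R>0$. For every sufficiently small $\gamma>0$ there are $t_*$ and $E$ with the following property. Suppose that (6) runs with these $k,\gamma,\Pi_j$ and with $\beta=0$ on $[t_1,t_2]$, where $t_1\ge t_*$, and that

$$
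|s(t_1)|+|w(t_1)|\le R,\qquad |\hat\sigma(t_1)-\sigma|\le R\gamma. \tag{15}
$$

Then $\int_{t_1}^{t_2}|\varepsilon|^2\le E$, and $|w|^2+|\hat\sigma|^2\le E$ on $[t_1,t_2]$.

*Proof.* In this proof, constants may depend on $k$ and $R$, but not on $\gamma\le1$. For active $j$, set

$$
x_j=e^{-\mathrm i\sigma_jt}\Pi_jw_j-a_j,\qquad \tilde\sigma_j=\hat\sigma_j-\sigma_j,\qquad \zeta_j=\tilde\sigma_j-\gamma\,\mathrm{Im}(a_j^*x_j).
$$

If no index is active, the terms containing these variables are absent. Write $\tilde y=\Psi x$, $\xi^2=|s|^2+|x|^2$ and $h=g+|r|^2\in L_1$. Then

$$
\hat y-\Phi\theta=\tilde y-r,\qquad \varepsilon=s+\mathrm i\,\mathrm{Im}(\tilde y-r),
$$

and (6) gives

$$
\begin{aligned}
\dot x_j&=\mathrm i\tilde\sigma_j(a_j+x_j)-\Psi_j^*\varepsilon+O(g),\\
\dot{\tilde\sigma}_j&=-\gamma\,\mathrm{Im}\big((a_j+x_j)^*\Psi_j^*\varepsilon\big)+O(g).
\end{aligned} \tag{16}
$$

In the derivative of $\zeta_j$, the terms containing $a_j^*\Psi_j^*\varepsilon$ cancel:

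$$
\dot\zeta_j=-\gamma\tilde\sigma_j\big(|a_j|^2+\mathrm{Re}(a_j^*x_j)\big)-\gamma\,\mathrm{Im}(x_j^*\Psi_j^*\varepsilon)+O(g). \tag{17}
$$

The linear part of (17) does not contain the regressor, so no averaging is needed.

*Step 1: tracking and amplitude errors.* Let

$$
V_0=2(1-q_{e4})+\tfrac12s^TJ_ms+\tfrac12|x|^2 .
$$

From (9), (10) and (16),

$$
\dot V_0\le-\tfrac12\big(|q_{ev}|^2+|s|^2+|\mathrm{Im}\,\tilde y|^2\big)+c|\tilde\sigma||x|+\tfrac12|r|^2+(|s|+|x|)g. \tag{18}
$$

By (15), $V_0(t_1)\le R_0$ for a constant $R_0$, and $|\zeta(t_1)|\le c\gamma$. We work in the region

$$
V_0\le R_0+5,\qquad |\zeta|^2\le\gamma. \tag{19}
$$

Both inequalities are strict at $t_1$ when $\gamma$ is small. In this region,

$$
|\dot x|\le c\big(|\tilde\sigma|+|s|+|\tilde y|+|r|+g\big).
$$

Following the usual construction of strict Lyapunov functions under PE [20], introduce $V_1=-s^TJ_m\mathrm{Re}\,\tilde y$ and $V_2=-x^*Px$. Use (8), (14) and the boundedness of $\dot J$ and $\dot\Psi$ to obtain

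$$
\begin{aligned}
\dot V_1&\le-\tfrac12|\mathrm{Re}\,\tilde y|^2+c\big(|q_{ev}|^2+|s|^2+|s||x|+|\tilde\sigma|^2+h\big),\\
\dot V_2&\le-\tfrac{\mu_0}2|x|^2+c_1\big(|\tilde y|^2+|s|^2+|\tilde\sigma|^2+h\big).
\end{aligned}
$$

Consequently,

$$
\tfrac d{dt}(V_2+2c_1V_1)\le-\tfrac{\mu_0}4|x|^2+c\big(|q_{ev}|^2+|s|^2+|\mathrm{Im}\,\tilde y|^2+|\tilde\sigma|^2+h\big).
$$

Let $V=V_0+\lambda_0(V_2+2c_1V_1)$ with $\lambda_0>0$ small. In the region (19), we then have $|V-V_0|\le1$ and, for some $\mu_1>0$,

$$
\dot V\le-3\mu_1\xi^2+c(|\tilde\sigma|^2+h).
$$

Since $|\tilde\sigma|^2\le2|\zeta|^2+c\gamma^2|x|^2$, small $\gamma$ gives

$$
\dot V\le-2\mu_1\xi^2+c_2|\zeta|^2+ch. \tag{20}
$$

*Step 2: frequency errors.* By (17) and (19),

$$
\big|\dot\zeta_j+\gamma|a_j|^2\zeta_j\big|\le c\gamma\big(\sqrt\gamma\,|x|+\xi^2+|r|^2\big)+cg .
$$

Let $a_0>0$ be the least value of $|a_j|^2$ over the active indices. Using Young's inequality and $|\zeta|\le\sqrt\gamma$, we get

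$$
\gamma^{-1}\tfrac d{dt}|\zeta|^2\le-a_0|\zeta|^2+c\sqrt\gamma\,\xi^2+c\gamma^{-1/2}h. \tag{21}
$$

*Step 3: invariance.* Fix $\Lambda\ge\max\{c_2/a_0,R_0+5\}$ and put $W=V+\Lambda|\zeta|^2/\gamma$. For small $\gamma$, (20) and (21) yield

$$
W(t_1)\le R_0+2,\qquad \dot W\le-\mu_1\xi^2+c\gamma^{-1/2}h .
$$

Choose $t_*$ so that (14) holds after $t_*$ and $c\gamma^{-1/2}\int_{t_*}^\infty h\le1$. While (19) holds, we have $W\le R_0+3$, and hence

$$
V_0+\Lambda|\zeta|^2/\gamma\le R_0+4 .
$$

Both inequalities in (19) therefore remain strict on $[t_1,t_2]$. Since $W\ge-1$, we also obtain $\mu_1\int_{t_1}^{t_2}\xi^2\le R_0+4$. This bounds $\int_{t_1}^{t_2}|\varepsilon|^2$.

The region (19) bounds $\Pi_jw_j$ and the active frequencies. The quantities $|(I-\Pi_j)w_j|$ and the inactive frequencies change by at most $\int_{t_*}^\infty g$. □

#### 4) Global Tracking

**Theorem 3.1.** For every $N$, the smooth control law (6), (7) solves Problem 2.1 with $\mathcal R$ equal to the set of all non-intermittent references.

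*Proof.* By (6), $\tau$ is the sum of a nondecreasing function and the integral of an $L_1$ function. Suppose that it is unbounded. Then, for all large $n$, it reaches $\tau_n+2$ at a first time $t_0(n)$, and $t_0(n)\to\infty$.

*Step 1: every late reset is effective.* Consider a setting with $|\nu-\sigma|\le\gamma$. Take $n\ge\gamma^{-2}$ such that $\Sigma_n$ is this setting and $\int_{t_0}^\infty g\le\gamma/2$.

Since $\rho=1$ on $[\tau_n+1,\tau_n+8]$,

$$
|\tau(t)-\tau_n-2-(t-t_0)|\le\tfrac12\qquad\text{on }[t_0,t_0+5].
$$

Thus $\Sigma_n$ is in force on this interval, and $\beta=n$ on $[t_0,t_0+2]$. Moreover, $\tau(t)\ge\tau_n+6$ for all $t\ge t_1:=t_0+5$.

We use the following comparison. If $y\ge0$ and $\dot y\le-ay^3+g_0$ with $a>0$ and $g_0\ge0$, then

$$
y(t+1)\le(2a)^{-1/2}+\int_t^{t+1}g_0 .
$$

Indeed, $t'\mapsto(2a(t'-t))^{-1/2}+\int_t^{t'}g_0$ is a supersolution that starts from infinity.

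Apply this to (11) on $[t_0,t_0+1]$. Together with the first inequality of (11), it gives $U\le c$ on $[t_0+1,t_1]$. On the latter interval,

$$
\tfrac d{dt}|\hat\sigma-\nu|\le-\beta|\hat\sigma-\nu|^3+c\gamma+g .
$$

A second application, on $[t_0+1,t_0+2]$, gives $|\hat\sigma(t_1)-\nu|\le(2n)^{-1/2}+c\gamma$. Hence (15) holds with a constant $R$ that depends on neither the setting nor $n$.

*Step 2: the index is bounded.* Choose an integer $k\ge c_0+2$ and the matrices $\Pi_j$ of (13). For the constant $R$ of Step 1, choose $\gamma$ as in Lemma 3.3, with $1/\gamma$ an integer. Then choose $\nu\in\mathbb Q^M$ with $|\nu-\sigma|\le\gamma$.

This setting equals $\Sigma_n$ for arbitrarily large $n$. Take such an $n$ for which Step 1 applies, $t_1\ge t_*$, $\tau_n\ge E$ and $n>E+1$. Let $t_2$ be the first time at which $\tau=\tau_{n+1}$.

Lemma 3.3 applies on $[t_1,t_2]$, so the term containing $\psi$ in $\dot\tau$ vanishes there. Also, $\rho=0$ on $[\tau_n+9,\tau_{n+1}]$. The last passage of $\tau$ through this interval before $t_2$ therefore gives

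$$
n\le\int_{t_1}^{t_2}(|\varepsilon|^2+g)\le E+1,
$$

a contradiction. Thus $\tau$ is bounded, and it converges.

*Step 3: convergence.* The function $\rho(\tau(t))$ is integrable and convergent, so it tends to zero. The equation for $\tau$ then shows that $\varepsilon\in L_2$ and that the term containing $\psi$ is integrable. Hence the set of times at which

$$
|s|>1\quad\text{or}\quad |w|^2+|\hat\sigma|^2>\sup|\tau|+1
$$

has finite measure.

The function $U$ is bounded outside this set, and $\dot U\le c(1+g)$. Therefore $U$ is bounded. The same argument, with (12), bounds $\hat\sigma$. The states $z$ and $\hat z$ are bounded because $A$ is Hurwitz.

By (8), $\dot s$ is the sum of a bounded function and an integrable function. Thus $s$ is uniformly continuous, and $s\in L_2$ gives $s\to0$. By (10), $q_{ev}\in L_2$, and its derivative is bounded, so $q_{ev}\to0$. It follows that $\omega_e\to0$ and $z-z_d\to0$. □

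**Remark 3.1.** If the frequencies are known, Problem 2.1 is solvable for *all* references. Fix $\hat\sigma=\sigma$, $\Pi_j=I$ and $\beta=0$, omit $\tau$, and let $\dot k=|s|^2$. Then (18) is replaced by the same inequality for $V_0+\frac12(k-c_0-2)^2$, with $r=0$, $\tilde\sigma=0$ and the additional term $|k-c_0-2|g$. This gives boundedness and $s\in L_2$, and the last paragraph of the proof applies. The obstruction in the next subsection therefore disappears when the frequencies are known.

### C. A Necessary and Sufficient Condition

**Theorem 3.2.** Suppose that a maneuver graph has a blind cycle whose multi-tone $\vartheta$ has $N_0$ tones. Then Problem 2.1 has no solution for the set of its schedules when $N\ge2N_0+1$.

More precisely, fix a constant admissible $\theta_0$ and a compact interval $\mathcal I\subset(0,\infty)$ of positive length. Scale $\vartheta$ so that

$$
\theta_{\alpha,\varphi}(t)=\theta_0+\cos(\alpha t+\varphi)\,\vartheta(t),\qquad \alpha\in\mathcal I,\quad\varphi\in\mathbb R/2\pi\mathbb Z, \tag{22}
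$$

is always admissible. No control law (5) meets the requirements of Problem 2.1 for all members of this family.

*Proof.* Let the cycle have length $T$ and base node $v$, and fix a revealing walk of length $L$ from $v$. Along the revealing walk, define

$$
F(\alpha,\varphi)(t)=\int_0^t\Phi\,(\theta_{\alpha,\varphi}-\theta_0),\qquad 0\le t\le L .
$$

Besides smoothness and admissibility, we use only three properties of the family.

- **(P1)** $\theta_{\alpha,\varphi}(t+T)=\theta_{\alpha,\varphi+\alpha T}(t)$.
- **(P2)** The cycle hides $\theta_{\alpha,\varphi}-\theta_0$ for all $\alpha$ and $\varphi$.
- **(P3)** $F(\alpha,\varphi)\ne0$ and $F(\alpha,\varphi+\pi)=-F(\alpha,\varphi)$.

The first part of (P3) holds because the cosine has isolated zeros. By compactness, $\|F(\alpha,\varphi)\|_\infty\ge F_0>0$.

Suppose that a control law exists. Denote the closed-loop state by $X=(q,\omega,z,\chi)$, and call $|q_{ev}|+|\omega_e|$ the *error*.

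*Step 1: one state cannot serve two different phases.* Consider two unperturbed solutions along the revealing walk, with the same initial state and with parameters $(\alpha,\varphi)$ and $(\alpha',\varphi')$. Suppose that both have $|X|\le m$ and error at most $\mu$ on $[0,L]$.

Their angular velocities differ by at most $2\mu$. The equations for $(q,z,\chi)$ are driven by $\omega$ and the reference, and do not contain $\theta$. By Gronwall's inequality, these states and the two torques differ by $O(\mu)$, with a constant depending on $m$.

In (4), integration by parts gives $\int_0^tJ_m\dot\omega_e=O(\mu)$, and $Y(q,\omega,\dot\omega_d)-\Phi=O(\mu)$. Integrating (4) for both solutions and subtracting yields

$$
\|F(\alpha,\varphi)-F(\alpha',\varphi')\|_\infty\le c_m\mu, \tag{23}
$$

where $c_m>0$ is independent of the two parameter pairs. Put $\mu_m=F_0/(4c_m)$.

*Step 2: safe pairs exist.* Fix $\alpha$. Call $(X,\varphi)$ *$(m,\lambda,\mu)$-safe* if the solution from $X$ with parameter $\theta_{\alpha,\varphi}$ has norm at most $m$ and error at most $\mu$ for all $t\ge0$, for every schedule from $v$ and every $f$ with $\|f\|_1\le\lambda$.

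Any finite walk from $v$ extends to a closed walk whose length is a positive multiple of $T$: return to $v$, and traverse the resulting closed walk $T$ times. By (P1) and time invariance, solutions along such closed walks can be concatenated.

We claim that some pair is $(m,\lambda,\infty)$-safe for an integer $m$ and some $\lambda>0$. Otherwise, start anywhere. For $j=1,2,\dots$, choose a finite walk and a perturbation of norm at most $2^{-j}$ that take $|X|$ above $j$, and then close the walk as above without perturbation. The concatenation is an unbounded solution with $f\in L_1$, which is impossible.

Next, for this $m$, some pair is $(m,\lambda',\mu_m)$-safe with $\lambda'>0$. Otherwise, start from the pair just found and repeat the construction, violating safety at step $j$ with a perturbation of norm at most $2^{-j}\lambda$. The total norm is at most $\lambda$, so the bound $m$ is never violated. Hence the error exceeds $\mu_m$ at every step, which contradicts its convergence.

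*Step 3: safe pairs with zero error exist.* From a safe pair, repeat the blind cycle forever with $f=0$. The pairs reached at the times $nT$ are safe with the same constants. Let $(X_\alpha,\varphi_\alpha)$ be a limit point of these pairs. It is safe by continuous dependence on initial data and parameters.

Since the error tends to zero, the unperturbed solution from $(X_\alpha,\varphi_\alpha)$ along the repeated cycle has zero error for all $t\ge0$. Along it, $Y(q,\omega,\dot\omega)=\Phi$. By (P1) and (P2), *this trajectory solves the closed-loop equations for every member of the family*.

The plant components of $X_\alpha$ are $q=\pm q_d(0)$, $\omega=\omega_d(0)$, and the initial value of the unique periodic solution of $\dot z=Az+B\omega_d$. They depend on $\alpha$ only through the sign.

*Step 4: two frequencies share a state.* We may take $1/\lambda'$ to be an integer. Since $\mathcal I$ is uncountable, uncountably many $\alpha$ share the same $m$, $\lambda'$ and sign. For any $d>0$, uncountably many of these have their controller states $\chi_\alpha$ in one set of diameter $d$. Choose $\alpha,\alpha'$ among them such that $\alpha T$, $\alpha'T$ and $2\pi$ are linearly independent over $\mathbb Q$.

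Let $X'(t)$ be the zero-error trajectory from $X_{\alpha'}$. Keep its plant components, and replace its controller component by

$$
\chi'(t)+\max\{1-t,0\}\,(\chi_\alpha-\chi_{\alpha'}).
$$

The resulting curve starts at $X_\alpha$ and equals $X'(t)$ for $t\ge1$. By Step 3, it solves the closed loop with parameter $\theta_{\alpha,\varphi_\alpha}$ and a perturbation supported on $[0,1]$. Since $\kappa_u$ and $\kappa_c$ are locally Lipschitz, this perturbation has norm $O(d)$. Take $d$ so small that the norm is at most $\lambda'$.

For every $n\ge1$, both plants can thus be brought to the same state $X'(nT)$ within their safety margins. Now follow the revealing walk. By (23),

$$
\|F(\alpha,\varphi_\alpha+n\alpha T)-F(\alpha',\varphi_{\alpha'}+n\alpha'T)\|_\infty\le F_0/4\qquad\text{for all }n\ge1 .
$$

By Kronecker's theorem, these pairs of phases are dense in the torus. The inequality therefore holds for every pair of phases. Apply it to $(0,0)$ and $(0,\pi)$. Property (P3) and the triangle inequality give $2\|F(\alpha,0)\|_\infty\le F_0/2$, a contradiction. □

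To obtain the converse, we show that any intermittent schedule produces a blind cycle. The question is related to pathwise observability of switched systems [21].

**Lemma 3.4.** If a maneuver graph has no blind cycle, then along every schedule and for every multi-tone $\vartheta$, the signal $\Phi\vartheta$ is zero or persistent.

*Proof.* Let $\mathcal W$ be the finite-dimensional space of complex multi-tones with the exponents of $\vartheta$, with the Euclidean norm of the coefficients. The unit time shift $S$ is unitary on $\mathcal W$.

Let $Z_v\subset\mathcal W$ be the subspace hidden by all walks from $v$. For an edge from $v$ to $v'$, we have $SZ_v\subset Z_{v'}$. Strong connectivity makes all these dimensions equal. Hence $SZ_v=Z_{v'}$ and $SZ_v^\perp=Z_{v'}^\perp$.

For an infinite walk $\mathsf p$ from $v$, let $\mathcal H(\mathsf p)$ be the subspace of $Z_v^\perp$ that it hides. The set $\mathcal X$ of walks with $\mathcal H(\mathsf p)\ne\{0\}$ is mapped into itself by the shift. It is closed in the compact space of infinite walks, because the unit sphere of $\mathcal W$ is compact.

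Suppose that $\Phi\vartheta$ is neither zero nor persistent along a schedule from $v$. Replacing $\vartheta$ by its nonzero component in $Z_v^\perp$ does not change $\Phi\vartheta$. There are integers $n_l$ with

$$
\int_{n_l}^{n_l+l}|\Phi\vartheta|^2\le1/l .
$$

Along a subsequence, the walks shifted by $n_l$ and the vectors $S^{n_l}\vartheta$ converge. The limit walk hides the nonzero limit vector, so $\mathcal X$ is nonempty.

By Birkhoff's recurrence theorem, every continuous self-map of a nonempty compact metric space has a recurrent point. Thus $\mathcal X$ contains a walk $\mathsf p$ in which every prefix occurs again. Since $\mathcal W$ is finite-dimensional, some nonempty prefix already hides exactly $\mathcal H(\mathsf p)$ within the relevant space $Z^\perp$.

If this prefix occurs again at position $T\ge1$, then the first $T$ edges form a closed walk and $S^T\mathcal H(\mathsf p)\subset\mathcal H(\mathsf p)$. Let $\vartheta_1\in\mathcal H(\mathsf p)$ be an eigenvector of the $T$-fold shift, with eigenvalue $e^{\mathrm i\sigma_0T}$.

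The multi-tone $e^{-\mathrm i\sigma_0t}\vartheta_1(t)$ is $T$-periodic and is hidden by the closed walk. Some walk from the same node reveals it, because $\vartheta_1$ is a nonzero element of $Z^\perp$. Its real or imaginary part therefore exhibits a blind cycle. □

**Theorem 3.3.** Let $\mathcal R$ be the set of all schedules of a maneuver graph. The following statements are equivalent.

1. Problem 2.1 is solvable for every $N$.
2. For every $N$, the smooth law (6), (7) solves Problem 2.1.
3. Every schedule is non-intermittent.
4. The graph has no blind cycle.

Suppose in addition that every $\Phi_{\mathsf e}$ is a polynomial in $t$, and let $\Gamma_{\mathsf e}=\int_0^1\Phi_{\mathsf e}^T\Phi_{\mathsf e}$. Then these statements are equivalent to

$$
\operatorname{rank}\sum_{\mathsf e\in\mathsf c}\Gamma_{\mathsf e}=\operatorname{rank}\sum_{\text{all }\mathsf e}\Gamma_{\mathsf e}\qquad\text{for every simple cycle }\mathsf c. \tag{24}
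$$

In this case, if (24) fails, the problem is already unsolvable for $N=1$.

*Proof.* Lemma 3.4 gives 4 ⇒ 3, Theorem 3.1 gives 3 ⇒ 2, the implication 2 ⇒ 1 is immediate, and Theorem 3.2 gives 1 ⇒ 4.

The functions $t^le^{\mathrm i\sigma t}$ are linearly independent on every interval. A polynomial edge therefore hides a multi-tone exactly when all its coefficients lie in $\ker\Gamma_{\mathsf e}$. Every closed walk contains a simple cycle, so a blind cycle violates (24).

Conversely, if (24) fails, some simple cycle hides a constant real vector that another edge reveals. This is a blind cycle with $N_0=0$. □

**Remark 3.2.** Theorem 3.2 places no bound on the dimension or the gains of the control law, and the law may be designed for the given graph. The theorem does not cover discontinuous laws such as [10], explicitly time-dependent laws, laws with unbounded states, laws that fail under integrable perturbations, or laws designed for a single schedule.

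### D. Convergence of the Estimated Parameters

**Theorem 3.4.** Suppose that $\Phi\vartheta$ is persistent for every nonzero real multi-tone $\vartheta$. Then, under (6), (7), $\hat\theta(t)-\theta(t)\to0$.

*Proof.* The reference is non-intermittent. By the proof of Theorem 3.1, all states are bounded, $\varepsilon\in L_2$, $\tau$ converges and $\rho\to0$. By (7), the matrices $\Pi_j$ converge and $\beta\to0$.

Take any sequence $t_l\to\infty$, and pass to a subsequence along which $w(t_l)$, $\hat\sigma(t_l)$ and all $e^{\mathrm i\sigma_jt_l}$ converge. By (6), the functions $(\hat\theta-\theta)(t_l+\cdot)$ converge locally uniformly to a complex multi-tone $\vartheta$.

Integrate (8), and use $s\to0$, $q_{ev}\to0$ and $\mathrm{Im}\,\hat y\in L_2$. This gives

$$
\int_0^t\Phi(t_l+t')\vartheta(t')\,dt'\to0\qquad\text{for every }t\ge0 .
$$

The integrands are uniformly Lipschitz, so they tend to zero locally uniformly.

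Lemma 3.2 applies to all the functions $\Phi\mathbf e_je^{\mathrm i\sigma t}$, where $\sigma$ runs over the distinct exponents of $\vartheta$. Time shifts preserve the norm of the coefficients of $\vartheta$, so that lemma forces $\vartheta=0$. Since the sequence was arbitrary, the claim follows. □

## IV. Example

Let $Gb=b_0-Q\omega$ with $Q$ symmetric, so that $\theta=(J,b_0,Q)$ and $p=15$. The choice $Q=\dot J$ gives the momentum balance of a body with changing inertia.

We use two kinds of maneuver. A *hold* has $\omega_d=0$. A *slew* about body axis $j$ has $\omega_d=\pm a(t)\mathbf e_j$ with $a(t)=t^2(1-t)^2$. Slews occur in round trips from a home attitude. A limit on the number of consecutive holds is encoded by copies of the home node.

For constant $\theta$, a slew gives

$$
\Phi\theta=\pm\dot a\,J\mathbf e_j+a^2\,\mathbf e_j^\times J\mathbf e_j\pm a\,Q\mathbf e_j-b_0 .
$$

The four scalar factors have different degrees. Hence $\Phi\theta\equiv0$ exactly when $b_0=0$ and $J\mathbf e_j=Q\mathbf e_j=0$. A hold hides exactly the vectors with $b_0=0$. The test (24) gives the following results.

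| Permitted schedules | Least rank of a cycle | Rank of the graph | Problem 2.1 |
|---|---|---|---|
| Axis 1, holds of bounded length | 9 | 9 | Solvable for every $N$ |
| Axis 1, holds of any length | 3 | 9 | Unsolvable for $N=1$ |
| Axes 1 and 2 in any order, no holds | 9 | 13 | Unsolvable for $N=1$ |
| Axes 1, 2, 3 in turn, holds of bounded length | 15 | 15 | Solvable for every $N$ |

In the first case, tracking is exact although six parameter directions are never excited. In the third, the problem is unsolvable although the spacecraft never pauses. In the fourth, Lemma 3.4 and Theorem 3.4 show that the oscillating inertia is also recovered.

The second case does not depend on treating $Q$ and $J$ as independent. Take

$$
J(t)=J_0+j_1\cos(\alpha t+\varphi)I,\qquad Q=\dot J,\qquad b_0=0,
$$

where $J_0\succ\delta\delta^T$ and the small constant $j_1>0$ are known. The hold loop hides this oscillation, and a slew gives

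$$
F(\alpha,\varphi)(t)=j_1\cos(\alpha t+\varphi)\,a(t)\,\mathbf e_1 .
$$

Properties (P1)–(P3) hold with $T=1$. Problem 2.1 is therefore unsolvable even with no external torque and with $\alpha$ confined to an arbitrarily short interval.

## V. Conclusion

We have studied attitude tracking of a flexible spacecraft with known damped modes when its inertia and disturbance coefficients contain a bounded number of sinusoids of unknown frequency. One smooth adaptive law achieves global exact tracking for all non-intermittent references. On a maneuver graph, this law succeeds for every number of tones precisely when there is no blind cycle. If there is one, then for sufficiently many tones every finite-dimensional, time-invariant, locally Lipschitz law fails under some schedule and some integrable perturbation.

The search in the control law may be long, and we give no bound on its transient. Unknown modal data and an exact criterion beyond finite maneuver graphs are not treated.
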